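# Near-Optimal Quantum Minimization of the Maximal Loss at High Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Zhang and Li minimize the maximum of $N$ convex Lipschitz functions on $\mathbb R^d$ to accuracy $\epsilon$ with $\tilde O(\sqrt N\epsilon^{-5/3}+\epsilon^{-8/3})$ quantum evaluation queries. For small $\epsilon$ it is better to combine cutting planes with Grover search, which takes $\tilde O(\sqrt N\,d)$ queries. We give two algorithms that depend only polylogarithmically on $1/\epsilon$ and make $\tilde O(\sqrt{Nd}+d^{O(1)})$ and $\tilde O(\sqrt N\,d^{3/4}+d^{3/2})$ queries, respectively. The functions are arbitrary black boxes, and the term $\sqrt{Nd}$ is optimal even for affine functions. Together with a dimension-free by-product of the method, this shows that the query complexity is $\tilde\Theta(\sqrt{Nk})$ with $k=\min\{d,\epsilon^{-2}\}$, whenever $N$ exceeds a fixed power of $k$.

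## 1 Introduction

Let $f_1,\dots,f_N\colon\mathbb R^d\to\mathbb R$ be convex and $1$-Lipschitz, and let $\mathbb B$ be the Euclidean unit ball. We want a point $x\in\mathbb B$ with

$$F(x)-F_\star\le\epsilon,\qquad\text{where}\quad F(x):=\max_{i\in[N]}f_i(x),\quad F_\star:=\min_{\mathbb B}F.\tag{1}$$

For Lipschitz constant $L$ and a ball of radius $R$, replace $\epsilon$ by $\epsilon/(LR)$. Problem (1) covers worst-case training of classifiers, robust optimization over finitely many scenarios, and convex feasibility with many constraints.

Classically, Carmon, Jambulapati, Jin and Sidford [9] solved (1) with $\tilde O(N\epsilon^{-2/3}+\epsilon^{-8/3})$ first-order queries and showed that the first term is necessary. Asi et al. [3] lowered the second term to $\epsilon^{-2}$. The main theorem of Wang, Zhang and Li [25] gives a quantum algorithm with $\tilde O(\sqrt N\epsilon^{-5/3}+\epsilon^{-8/3})$ queries and a lower bound of $\tilde\Omega(\sqrt N\epsilon^{-2/3})$.

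All these bounds are polynomial in $1/\epsilon$. At high accuracy one can instead run a cutting-plane method [17] for $\tilde O(d)$ iterations, obtaining each cut by quantum maximum finding [14] and quantum subgradient estimation [10, 24]. This costs $\tilde O(\sqrt N\,d)$ queries, and we know of no better bound for general convex functions. Apers and Gribling [2] describe this approach for linear programs, for which they also give a quantum interior point method and an $\Omega(\sqrt{Nd})$ lower bound. Objois and Vladu [22] solve linear programs exactly with $\tilde O(\sqrt N\,d^3)$ row queries. A row query reveals a whole constraint, which no small number of queries can do in (1). Recent lower bounds [4, 11] show that high-accuracy convex optimization needs nearly $d$ quantum queries. They leave open whether this factor $d$ has to multiply $\sqrt N$.

**Contributions.** We show that it does not. As in [25], the input is the quantum zeroth-order oracle

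$$O_f\,|i\rangle|x\rangle|y\rangle=|i\rangle|x\rangle|y+f_i(x)\rangle .$$

Throughout, $\tilde O$ hides powers of $\log(Nd/\epsilon)$.

**Theorem 1 (Main theorem).** *There is an absolute constant $c\ge1$ such that, for all $N,d\ge2$ and $0<\epsilon\le1/2$, Problem (1) can be solved with probability at least $2/3$ within each of the following numbers of queries to $O_f$:*

- *(a) $\tilde O(\sqrt{Nd}+d^{c})$;*
- *(b) $\tilde O(\sqrt N\,d^{3/4}+d^{3/2})$;*
- *(c) $\tilde O(\sqrt N\epsilon^{-1}+\epsilon^{-2})$.*

*Conversely, every quantum algorithm for (1) makes $\Omega\big(\sqrt{N\min\{N,d,\epsilon^{-2}\}}\big)$ queries.*

Parts (a) and (b) are the main contribution. Part (a) is optimal up to logarithmic factors when $\epsilon\le d^{-1/2}$ and $N\ge d^{2c}$. Part (b) beats $\sqrt N\,d$ by a polynomial factor as soon as $N\ge d^{1+\Omega(1)}$. Part (c) is a short by-product, and the lower bound is a standard adversary argument. With them, the complexity is $\tilde\Theta(\sqrt{Nk})$ for $k=\min\{d,\epsilon^{-2}\}$ and all $N\ge k^{2c}$.

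*Table 1: Query complexity of Problem (1), up to logarithmic factors.*

| Reference | Oracle | Upper bound | Lower bound |
|---|---|---|---|
| [3, 9] | Classical first-order | $N\epsilon^{-2/3}+\epsilon^{-2}$ | $N\epsilon^{-2/3}+\epsilon^{-2}$ (large $d$) |
| [25] | Quantum zeroth-order | $\sqrt N\epsilon^{-5/3}+\epsilon^{-8/3}$ | $\sqrt N\epsilon^{-2/3}$ (large $d$) |
| [14, 17, 24] | Quantum zeroth-order | $\sqrt N\,d$ | |
| **Theorem 1(a)** | Quantum zeroth-order | $\sqrt{Nd}+d^c$ | $\sqrt{N\min\{N,d,\epsilon^{-2}\}}$ |
| **Theorem 1(b)** | Quantum zeroth-order | $\sqrt N\,d^{3/4}+d^{3/2}$ | |

**Techniques.** A cutting-plane method pays $\sqrt N$ for every cut. We avoid this in three steps.

First, suppose that a learner holds a candidate solution and accepts violated constraints, and that the violations it accepts always sum to at most $B$. We show that $\tilde O(\sqrt{NB}+B)$ queries suffice to make an average of its candidates nearly feasible. A violation of size $D$ is reported at once if it is common enough for Grover search to find it cheaply. Rarer violations are collected in batches, over dyadic windows of time, and their weights are doubled. Weight doubling is due to Clarkson [12]. Related dyadic schedules appear in lazy interior point methods [13] and in dynamic Gibbs sampling [6].

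Second, we build a learner with $B=\tilde O(d)$. It keeps an outer approximation of the feasible set and plays the average centroid of random exponential tilts of this body. Like the Steiner point, this center has total movement controlled by the Gaussian width. The movement argument adapts that of Bubeck, Klartag, Lee, Li and Sellke [8] for chasing nested convex bodies. Martínez-Rubio and Guzmán [20] have used Gaussian-averaged centers to connect chasing with first-order optimization. The use of exponential tilts of convex bodies follows Klartag [15].

Third, the learner needs coordinates in which a standard Gaussian fits inside every constraint while the outer body has small Gaussian width. Each run produces such coordinates for the next one, because the learner plays a noise matrix along with its center. This step uses E. Milman's mean-width estimate [21] and, for part (a), the Gaussian comparison theorem of Bizeul and Klartag [5]. Violations are measured by gauges of epigraphs, as in Renegar's radial method [23].

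**Open questions.**

- The exponent $c$ comes from repeated log-concave sampling. It is large, and we have not optimized it. Theorem 1 does not determine the high-accuracy complexity when $N$ is a small power of $d$. Is $\tilde O(\sqrt{Nd}+d)$ achievable?
- Our bounds count queries only. How small can the gate complexity be at the same query cost?

## 2 Preliminaries

**Basic notations.** As in [25], registers hold real numbers to as much precision as needed. Every superposition we use is over a finite set.

Put $\Lambda=C_0\log(Nd/\epsilon)$, where $C_0$ is a sufficiently large absolute constant. Other constants, written $C$ or hidden in $O(\cdot)$, do not depend on $C_0$. Each randomized subroutine is run with failure probability $O(e^{-\Lambda})$. There are $(d\Lambda/\epsilon)^{O(1)}$ calls, so with probability at least $2/3$ none fails. We argue on this event.

The letter $G$ denotes a standard Gaussian vector in $\mathbb R^d$, and $\|\cdot\|$ is the Euclidean or operator norm. A *gauge* is a finite, nonnegative, convex, positively homogeneous function. We use three standard facts.

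- **(G1)** If $XX^\top\preceq YY^\top$ and $\varphi$ is convex and Lipschitz, then $\mathbb E\varphi(XG)\le\mathbb E\varphi(YG)$.
- **(G2)** A gauge $\rho$ is $3\,\mathbb E\rho(G)$-Lipschitz. Indeed, for a unit vector $u$, Jensen's inequality gives $\mathbb E\rho(G)\ge\mathbb E\rho(\langle G,u\rangle u)\ge\rho(u)/\sqrt{2\pi}$.
- **(G3)** If $\varphi$ is $b$-Lipschitz, then $\Pr[\varphi(G)>\mathbb E\varphi(G)+bs]\le e^{-s^2/2}$ for $s\ge0$.

The *Gaussian width* of a convex body $P$ is $w(P)=\mathbb E\max_{u\in P}\langle G,u\rangle$. It is translation invariant, and $X\mapsto w(XP)$ is convex. By (G2), $\operatorname{diam}P\le3w(P)$.

**Basic quantum algorithms.**

**Proposition 1 (Search and maximum finding [7, 14]).** *Consider a list of $W$ items with a quantum oracle for a marked subset, and let $k\ge1$. The following can be done with failure probability $\delta$.*

1. *With $O((1+\sqrt{W/k})\log(1/\delta))$ queries, return a marked item or "none". If at least $k$ items are marked, a marked item is returned.*
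2. *If at most $k$ items are marked, list them all with $O(\sqrt{Wk}\log(1/\delta))$ queries.*

*The maximum of $W$ numbers can be found with $O(\sqrt W\log(1/\delta))$ queries.*

**Proposition 2 (Subgradient estimation, rephrased from [24, Lemma 18]).** *Let $\varphi\colon\mathbb R^d\to\mathbb R$ be convex and $3$-Lipschitz, let $u\in\mathbb R^d$, and let $\eta,\delta\in(0,1/3]$. Using $O(\log(d/\delta))$ quantum evaluations of $\varphi$ within distance $1$ of $u$, each with error $(\eta\delta/d)^C$, one can find a vector $a$ such that with probability at least $1-\delta$,*

$$\varphi(u')\ge\varphi(u)+\langle a,u'-u\rangle-\eta(1+\|u'-u\|)\qquad\text{for all }u'.$$

In particular, $\|a\|$ exceeds the Lipschitz constant of $\varphi$ by at most $\eta$.

**Log-concave distributions.** A random vector is *isotropic* if it has mean zero and identity covariance.

**Proposition 3.** *Let $X$ be isotropic and log-concave in $\mathbb R^d$, $d\ge2$.*

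1. *([21, Theorem 1.2 and (1.3)].) $\ \mathbb E_G\big(\mathbb E_X|\langle G,X\rangle|^d\big)^{1/d}\le Cd\log^2d$.*
2. *([5, Corollary 1.6].) For every gauge $\rho$, $\ \mathbb E\rho(G)\le C\log d\cdot\mathbb E\rho(X)$.*
3. *([19, Lemma 5.5].) For every unit vector $e$, the density of $\langle e,X\rangle$ is at most $1$.*

**Proposition 4 (Classical optimization and sampling).**

1. *([16].) A convex $1$-Lipschitz function can be minimized over $\mathbb B$ to accuracy $\epsilon$, with failure probability $\delta$, using $\operatorname{poly}(d,\log\frac1{\epsilon\delta})$ evaluations.*
2. *([18, 19].) Let $P\subseteq\mathbb B$ be a convex body containing a given ball of radius $r$. If $\langle a,x\rangle$ varies by at most $b$ on $P$, then the density proportional to $e^{\langle a,x\rangle}$ on $P$ can be sampled within total variation $\delta$ using $\operatorname{poly}(d,b,\log\frac1{r\delta})$ membership queries.*

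## 3 Quantum Algorithms for Minimizing the Maximal Loss

It suffices to solve the following *level problem*. Given $\tau\in[F(0)-1,F(0)]$ and the promise $F_\star\le\tau-\epsilon$, find $y\in\mathbb B$ with $F(y)\le\tau+\epsilon$.

To see this, keep a point $x$ and a lower bound $\underline F\le F_\star$, starting from $x=0$ and $\underline F=F(0)-1$. While $F(x)-\underline F>4\epsilon$, run the level algorithm at $\tau=(F(x)+\underline F)/2$, stopping it at its query bound. Evaluate $F$ at its output by maximum finding. If it has produced $y\in\mathbb B$ with $F(y)\le\tau+\epsilon$, set $x=y$. Otherwise the promise was false, so set $\underline F=\tau-\epsilon$. Each run multiplies the gap by at most $3/4$. Thus $O(\log(1/\epsilon))$ runs give accuracy $4\epsilon$, and we rescale $\epsilon$.

From now on $\tau$ is fixed and the promise holds. Let $x_\star$ minimize $F$ on $\mathbb B$. The set

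$$K=\{x\in\mathbb B:F(x)\le\tau\}$$

contains the ball $(1-\epsilon/2)x_\star+(\epsilon/2)\mathbb B$.

### 3.1 Searching for violations at many scales

Let $\mathcal Z$ be a convex set and let $v_1,\dots,v_N\colon\mathcal Z\to[0,\infty)$ be convex. We think of $v_i$ as the violation of constraint $i$.

**Definition 1.** A *test* of $Z\in\mathcal Z$ draws a fresh classical seed that determines numbers $\hat v_1,\dots,\hat v_N$. The map $i\mapsto\hat v_i$ must be computable in superposition with $\tilde O(1)$ queries. The test succeeds if $|\hat v_i-v_i(Z)|\le1/2$ for all $i$.

A *learner with budget $B$* holds a point $Z\in\mathcal Z$. When given an index $i$ with $v_i(Z)\ge1$, it pays $v_i(Z)$ and replaces $Z$. Its payments over any sequence of such updates sum to at most $B$.

Assume $2\le B\le(d\Lambda/\epsilon)^{O(1)}$. Let $T$ be the least power of two with $T^2\ge B$. Put $\mathcal D=\{1,2,4,\dots,T\}$ and $\ell=|\mathcal D|$. For an interval $I\subseteq[T]$, write $\bar Z_I=|I|^{-1}\sum_{t\in I}Z_t$.

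> **Algorithm 1: Multiscale search**
>
> Set $p_i=1$ for all $i$. For $t=1,\dots,T$:
>
> 1. For $D\in\mathcal D$ in increasing order:
>    - Test the learner's point $Z$. In a list with $p_i$ copies of each $i$, mark the copies with $\hat v_i\ge2D$.
>    - Run Proposition 1(1) with $k=(T/D)^2$.
>    - If an index is found, give it to the learner and restart Step 1 from $D=1$.
> 2. Record $Z_t=Z$ and $p^{(t)}=p$.
> 3. For each $n\in\mathcal D$ dividing $t$:
>    - Let $I=\{t-n+1,\dots,t\}$ and test $\bar Z_I$.
>    - List all $i\in[N]$ with $\hat v_i\ge5T/n$, using Proposition 1(2) with $k=36\ell n^2$.
>    - For each listed $i$, set $p_i\leftarrow\max\{p_i,\,2p_i^{(t-n+1)}\}$.
>
> Return $\bar Z=\bar Z_{[T]}$.

**Theorem 2.** *Algorithm 1 returns $\bar Z$ with $v_i(\bar Z)\le\Lambda^2/2$ for all $i$. It updates the learner at most $B$ times, and makes $\tilde O(\sqrt{NB}+B)$ queries besides those of the learner.*

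*Proof.* An index found at scale $D$ has $v_i(Z)\ge D$. So the scales of all successful searches sum to at most $B$, and Step 1 always ends. When it ends,

$$\sum_{i:\,v_i(Z_t)\ge3D}p_i^{(t)}<(T/D)^2\qquad\text{for all }D\in\mathcal D.$$

Taking $D=T$ gives $v_i(Z_t)<3T$ for every $i$. Grouping the indices by $3D\le v_i(Z_t)<6D$ gives

$$\sum_ip_i^{(t)}\,(v_i(Z_t)-3)_+^2\le36\ell T^2.\tag{2}$$

*Growth of the weights.* Let $I$ be a window of length $n$ with first round $s$. Weights never decrease, and $(v_i-3)_+^2$ is convex. Averaging (2) over $I$ therefore yields

$$\sum_ip_i^{(s)}\,(v_i(\bar Z_I)-3)_+^2\le36\ell T^2.$$

An index with $\hat v_i\ge5T/n$ has $v_i(\bar Z_I)-3\ge T/n$. These indices thus have total $p^{(s)}$-weight at most $36\ell n^2$, which justifies the choice of $k$ in Step 3. The update raises $p_i$ by at most $p_i^{(s)}$. Over the whole run, the total weight grows by at most

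$$\sum_{n\in\mathcal D}\frac Tn\cdot36\ell n^2\le72\ell T^2.$$

All weights are powers of two, so each one changes at most $\log_2(1+72\ell T^2)=O(\ell)$ times.

*Accuracy.* Fix $i$. Starting from $[T]$, keep halving any interval that has length greater than one and contains a round in which $p_i$ changes. This partitions $[T]$ into $O(\ell^2)$ dyadic intervals.

A singleton $\{t\}$ has $v_i(Z_t)<3T$. On any other piece $I$ the weight $p_i$ is constant. Then $i$ was not listed for $I$, since listing it would have doubled $p_i$. In both cases $|I|\,v_i(\bar Z_I)\le6T$. By convexity, $v_i(\bar Z)=O(\ell^2)=O(\log^2B)$, which is at most $\Lambda^2/2$.

*Cost.* The list has length at most $W=N+72\ell T^2$. A pass through Step 1 that stops at scale $D$ costs $\tilde O(D(1+\sqrt W/T))$ queries. The stopping scales sum to at most $B$ over the successful passes, and to $T^2$ over the $T$ unsuccessful ones. Step 1 therefore costs $\tilde O(T^2+T\sqrt W)$ in total. In Step 3, each length $n$ occurs $T/n$ times and costs $\tilde O(n\sqrt N)$ each time. The sum is $\tilde O(\sqrt{NB}+B)$. ∎

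### 3.2 A learner with small budget

The learner has two update rules. Rule E adds an entire constraint to its outer body and gives Theorem 1(a). Rule H adds one halfspace and gives Theorem 1(b). Set

$$M=256\Lambda^4,\qquad\sigma=\begin{cases}\Lambda^{-2}&\text{under Rule E},\\ \Lambda^{-2}d^{-1/2}&\text{under Rule H},\end{cases}\qquad Q=\frac{M\Lambda^2}{\sigma}.$$

Thus $Q=\tilde O(1)$ under Rule E and $Q=\tilde O(\sqrt d)$ under Rule H.

**Definition 2.** Let $y\in\mathbb B$, let $\theta>\max\{F(y),\tau\}$, let $A$ be an invertible matrix, and let $P_0$ be a convex body with $K\subseteq P_0\subseteq\mathbb B$. Let $\gamma_i$ be the Minkowski gauge of the translated epigraph $E_i=\operatorname{epi}f_i-(y,\theta)\subseteq\mathbb R^{d+1}$. We call $(y,\theta,A,P_0)$ a *frame* if

$$\mathbb E\,\gamma_i(AG,0)\le1\ \text{ for all }i,\qquad\text{and}\qquad w(A^{-1}P_0)\le Qd.\tag{3}$$

Fix a frame and use coordinates $u$ defined by $x=y+Au$. We keep the names $K$ and $P_0$ for these sets in the new coordinates. Then $w(P_0)\le Qd$ and $\operatorname{diam}P_0\le3Qd$. Define

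$$\phi_i(u)=\gamma_i(Au,\tau-\theta),\qquad\rho_i(u)=\gamma_i(Au,0).$$

The function $\phi_i$ is convex, and $\phi_i(u)\le1$ holds exactly when $f_i(y+Au)\le\tau$. Subadditivity of $\gamma_i$, together with (3), (G1) and (G2), gives

$$\phi_i(u+u')\le\phi_i(u)+\rho_i(u'),\qquad\rho_i(u')\le3\|u'\|,\qquad\mathbb E\rho_i(XG)\le\|X\|\tag{4}$$

for every $d\times d$ matrix $X$. In particular, $\phi_i$ is $3$-Lipschitz. We apply Algorithm 1 with

$$\mathcal Z=\{(z,J):z\in P_0,\ 0\preceq J\preceq MI\},\qquad V_i(z,J)=\mathbb E\phi_i(z+JG),\qquad v_i=(V_i-6)_+ .$$

**Lemma 1.** *These functions $v_i$ admit tests as in Definition 1.*

Call a convex body $P$ *admissible* if $K\subseteq P\subseteq P_0$. Let $\mu_{P,\xi}$ be the probability measure on $P$ with density proportional to $e^{\langle\xi,u\rangle}$. Write $m_P(\xi)$ for its mean and $\Sigma_P(\xi)$ for its covariance. Let

$$J_P(\xi)=\min\{\sigma\,\Sigma_P(\xi)^{1/2},\,M\},$$

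where the minimum acts on eigenvalues. From now on $\xi\sim\mathcal N(0,Q^{-2}I)$, and

$$z(P)=\mathbb E_\xi\, m_P(\xi),\qquad J(P)=\mathbb E_\xi\, J_P(\xi).$$

> **Algorithm 2: Tilted-centroid learner**
>
> Start with $P=P_0$. Always hold a point $(\hat z,\hat J)\in\mathcal Z$ with
> $$\|\hat z-z(P)\|\le\frac1{d\Lambda^2},\qquad\|\hat J-J(P)\|\le\frac1{d\Lambda^2}.\tag{5}$$
> On receiving an index $i$, shrink $P$ as follows and recompute $(\hat z,\hat J)$.
>
> **Rule E.** Replace $P$ by $P\cap\{\phi_i\le1\}$.
>
> **Rule H.** Find a vector $g$ with $\|g\|\le\Lambda\sqrt d$ and a $4$-Lipschitz affine function $\alpha$ such that
> $$\alpha\le\phi_i\ \text{ on }P,\qquad\alpha(\hat z+\hat Jg)\ge V_i(\hat z,\hat J)-3.\tag{6}$$
> Replace $P$ by $P\cap\{\alpha\le1\}$.

Both rules keep $P$ admissible.

**Lemma 2.** *Under Rule H, if $P_0$ is known explicitly, an update costs $\tilde O(1)$ queries. Under Rule E, if $P$ is the intersection of $\mathbb B$ with $\tilde O(d)$ sets $\{f_i\le\tau\}$ whose indices are known, then computing $(\hat z,\hat J)$ costs $\operatorname{poly}(d,\Lambda)$ queries.*

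For admissible $P'\subseteq P$, we measure progress by

$$\Delta(P,P')=\mathbb E_\xi\big[-\log\mu_{P,\xi}(P')\big]\ge0.$$

This quantity is additive along a decreasing sequence of bodies.

**Lemma 3 (Movement).** *For admissible $P'\subseteq P$,*

$$\Delta(P,P')\le d\Lambda,\qquad\|z(P)-z(P')\|\le Q\Lambda\,\Delta(P,P')+\tfrac14.$$

**Lemma 4 (Progress).** *If an update with index $i$ replaces $P$ by $P'$, then the point held before the update satisfies $v_i(\hat z,\hat J)\le5Q\Lambda\,\Delta(P,P')$.*

By Lemmas 3 and 4, Algorithm 2 is a learner with budget $B=5Qd\Lambda^2$. The next lemma supplies new coordinates.

**Lemma 5 (Width).** *Let $(\bar z,\bar J)$ be the output of Algorithm 1 with this learner, and let $P'$ be the final body. Then $H=I+\bar J$ satisfies $w(H^{-1}P')\le Qd/(4\Lambda^2)$.*

Lemmas 1–5 are proved in Appendix A. They show that one run of Algorithm 1 moves the frame toward the level $\tau$.

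**Theorem 3.** *In the notation of Lemma 5, let $\lambda=1/(2\Lambda^2)$ and*

$$y'=y+\lambda A\bar z,\qquad\theta'=\theta-\lambda(\theta-\tau),\qquad A'=\tfrac\lambda2AH.$$

*Then $(y',\theta',A',P')$ is a frame, with $P'$ read in the original coordinates.*

*Proof.* The point $y'$ is a convex combination of $y$ and $y+A\bar z$, which both lie in $\mathbb B$. Also $\theta'>\tau$. By Theorem 2 and (4),

$$\mathbb E\phi_i(\bar z+HG)\le V_i(\bar z,\bar J)+1\le\Lambda^2/2+7\le\Lambda^2.$$

Let $b=\lambda(A\bar z,\tau-\theta)=(y',\theta')-(y,\theta)$ and $X=\lambda(AHG,0)$. By homogeneity, $\mathbb E\gamma_i(b+X)\le1/2$. Jensen's inequality gives $\gamma_i(b)\le1/2$. So $(y',\theta')$ is interior to every epigraph, which means $\theta'>F(y')$.

The new gauge $\gamma_i'$ is that of $E_i-b$. Since $2b\in E_i$, we have $\frac12E_i\subseteq E_i-b$, and hence $\gamma_i'\le2\gamma_i$. Since $0\in E_i$, we have $\gamma_i'(-b)\le1$. Therefore

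$$\mathbb E\gamma_i'(X)\le\mathbb E\gamma_i'(b+X)+\gamma_i'(-b)\le2.$$

As $(A'G,0)=X/2$, this is the first condition in (3). The second follows from Lemma 5, because $2/\lambda=4\Lambda^2$. ∎

### 3.3 Quantum query complexity of minimizing the maximal loss

*Proof of Theorem 1(a) and (b).* Start from $(y,\theta,A,P_0)=(0,F(0)+1,d^{-1/2}I,\mathbb B)$. This is a frame, since $\gamma_i(x,0)\le\|x\|$ by Lipschitz continuity and $w(\sqrt d\,\mathbb B)\le d$. Initially $\theta-\tau\le2$.

Each application of Theorem 3 multiplies $\theta-\tau$ by $1-\lambda$. After $O(\Lambda^3)$ applications, $F(y)<\theta\le\tau+\epsilon$, which solves the level problem. By Theorem 2, all the runs together update the learner $\tilde O(Qd)$ times and make

$$\tilde O\big(\sqrt{NQd}+Qd\big)$$

other queries.

Under Rule E, this is $\tilde O(\sqrt{Nd}+d)$. Only $\tilde O(d)$ constraints are ever added, so by Lemma 2 the learner makes $\operatorname{poly}(d,\Lambda)$ queries in total. This proves (a).

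Under Rule H, the bound is $\tilde O(\sqrt N\,d^{3/4}+d^{3/2})$. The outer body is always a ball cut by known halfspaces, so the learner makes $\tilde O(d^{3/2})$ queries. This proves (b). ∎

*Proof of Theorem 1(c).* Let $\eta=\epsilon/\Lambda^2$, $\mathcal Z=\mathbb B$ and $v_i=(f_i-\tau)_+/\eta$. Tests are exact evaluations. The learner is projected subgradient descent, started at $x=0$.

Given $i$ with $v=v_i(x)\ge1$, it applies Proposition 2 to $f_i$ with accuracy $\eta/6$. This yields $a$ with $\|a\|\le2$ and $\langle a,x-x_\star\rangle\ge\eta v/2$. It then projects $x-\eta a/8$ onto $\mathbb B$. The quantity $\|x-x_\star\|^2$ drops by at least $\eta^2v/8-\eta^2/16\ge\eta^2v/16$, so the budget is $16/\eta^2$. Theorem 2 gives a point with $F\le\tau+\epsilon$ after $\tilde O(\sqrt N/\epsilon+\epsilon^{-2})$ queries. ∎

## 4 Quantum lower bound for minimizing the maximal loss

The terms $\sqrt{Nd}$ and $\sqrt N/\epsilon$ are both forced by independent search problems, one for each coordinate. For linear programs, a bound of order $\sqrt{Nd}$ appears in [2]. We need a version that tracks the accuracy.

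**Theorem 4.** *Let $N\ge2$ and $0<\epsilon\le1/2$. A quantum algorithm that solves (1) with probability at least $2/3$ makes $\Omega\big(\sqrt{N\min\{N,d,\epsilon^{-2}\}}\big)$ queries. This holds even if every $f_i$ is affine, a query returns all its coefficients, and $F$ has a global minimizer in $\mathbb B$.*

The proof is in Appendix B. It completes the proof of Theorem 1.

## References

[1] A. Ambainis. Quantum lower bounds by quantum arguments. *J. Comput. Syst. Sci.*, 2002.

[2] S. Apers, S. Gribling. Quantum speedups for linear programming via interior point methods. arXiv:2311.03215.

[3] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021.

[4] B. Augustino, S. Chakrabarti, E. Fontana, D. Herman, J. L. Kim, G. Ozgul, N. Voronova. Near-optimal quantum lower bounds for convex optimization via Fourier rank. arXiv:2609.09035.

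[5] P. Bizeul, B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511.

[6] A. Bouland, Y. Getachew, Y. Jin, A. Sidford, K. Tian. Quantum speedups for zero-sum games via improved dynamic Gibbs sampling. arXiv:2301.03763.

[7] M. Boyer, G. Brassard, P. Høyer, A. Tapp. Tight bounds on quantum searching. *Fortschr. Phys.*, 1998.

[8] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke. Chasing nested convex bodies nearly optimally. arXiv:1811.00999.

[9] Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Thinking inside the ball: near-optimal minimization of the maximal loss. *COLT*, 2021.

[10] S. Chakrabarti, A. M. Childs, T. Li, X. Wu. Quantum algorithms and lower bounds for convex optimization. *Quantum*, 2020.

[11] A. M. Childs. Quantum lower bounds for convex optimization and real matrix-vector query problems. arXiv:2609.05679.

[12] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.

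[13] M. B. Cohen, Y. T. Lee, Z. Song. Solving linear programs in the current matrix multiplication time. *STOC*, 2019.

[14] C. Dürr, P. Høyer. A quantum algorithm for finding the minimum. arXiv:quant-ph/9607014.

[15] B. Klartag. On convex perturbations with a bounded isotropic constant. *Geom. Funct. Anal.*, 2006.

[16] Y. T. Lee, A. Sidford, S. Vempala. Efficient convex optimization with membership oracles. *COLT*, 2018.

[17] Y. T. Lee, A. Sidford, S. C.-W. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. *FOCS*, 2015.

[18] L. Lovász, S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *FOCS*, 2006.

[19] L. Lovász, S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.

[20] D. Martínez-Rubio, C. Guzmán. Stable movement for nondual Lipschitz convex optimization: efficiency and nearly optimal oracle rates. arXiv:2609.20701.

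[21] E. Milman. On the mean-width of isotropic convex bodies and their associated $L_p$-centroid bodies. arXiv:1402.0209.

[22] É. Objois, A. Vladu. Adaptive sparsification for linear programming. arXiv:2510.08348.

[23] J. Renegar. "Efficient" subgradient methods for general convex optimization. *SIAM J. Optim.*, 2016.

[24] J. van Apeldoorn, A. Gilyén, S. Gribling, R. de Wolf. Convex optimization using quantum oracles. *Quantum*, 2020. arXiv:1809.00643.

[25] H. Wang, C. Zhang, T. Li. Near-optimal quantum algorithm for minimizing the maximal loss. arXiv:2402.12745.

## A Proof details of the quantum upper bounds

We work in the coordinates $u$ of a fixed frame. Let $\operatorname{osc}(\xi)=\max_{u,u'\in P_0}\langle\xi,u-u'\rangle$. Since $w(P_0)\le Qd$,

$$\mathbb E_\xi\operatorname{osc}(\xi)\le2d,\qquad\operatorname{osc}(G/Q)\le3d\,\|G\|.\tag{7}$$

By (G3), we may assume that every standard Gaussian vector drawn by the algorithm has norm at most $\Lambda\sqrt d$.

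### A.1 Implementation: proofs of Lemmas 1 and 2

*Proof of Lemma 1.* For $s>0$,

$$\phi_i(u)\le s\iff f_i(y+Au/s)\le\theta-(\theta-\tau)/s.$$

We have $\phi_i\le1$ on $K$. So at a point within distance $\operatorname{poly}(d,\Lambda)$ of $P_0$, the value of $\phi_i$ lies in $[0,\operatorname{poly}(d,\Lambda)]$. Bisection computes it to error $e^{-O(\Lambda)}$ with $O(\Lambda)$ queries. This computation is deterministic and can be run reversibly in superposition.

To test $(z,J)$, draw $k=O(M^2\Lambda)$ standard Gaussian vectors $g_1,\dots,g_k$. The average of the values $\phi_i(z+Jg_j)$ has mean $V_i(z,J)$ and is $3M/\sqrt k$-Lipschitz in $(g_1,\dots,g_k)$. By (G3) and a union bound, it is within $1/4$ of its mean for all $i$, except with probability $e^{-\Lambda}$. Compute each term to error $1/4$, average, subtract $6$, and take the positive part. ∎

*Proof of Lemma 2.* Under Rule H the body $P$ is explicit, so (5) needs no queries. To obtain (6), run the test above for the single index $i$. Let $g$ be the sample with the largest computed value $\hat\phi$, and put $u=\hat z+\hat Jg$. Then

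$$V_i(\hat z,\hat J)-\tfrac12\le\hat\phi\le\phi_i(u)+\tfrac14.$$

Apply Proposition 2 to $\phi_i$ at $u$ with $\eta=1/(5Qd)$, obtaining $a$ with $\|a\|\le4$. Every point of $P$ is within $3Qd+M\Lambda\sqrt d\le4Qd$ of $u$. Hence $\alpha(u')=\hat\phi-2+\langle a,u'-u\rangle$ satisfies (6).

Under Rule E, let $S$ be the set of known indices. A membership query to $P$ costs $|S|=\tilde O(d)$ queries. By the promise and Proposition 4(1), we can find $x_0\in\mathbb B$ with $f_i(x_0)\le\tau-\epsilon/2$ for all $i\in S$. In the original coordinates, $P$ then contains $(1-\epsilon/4)x_0+(\epsilon/4)\mathbb B$. By (7) and Proposition 4(2), a sample from $\mu_{P,\xi}$, with total variation error $e^{-2\Lambda}$, costs $\operatorname{poly}(d,\Lambda)$ queries.

Draw independent tilts $\xi$, and for each one compute an empirical mean and covariance $\hat\Sigma$. Let $\hat z$ be the average of the empirical means, and let $\hat J$ be the average of the matrices $\min\{\sigma\hat\Sigma^{1/2},M\}$. Then $(\hat z,\hat J)\in\mathcal Z$. Truncating eigenvalues is nonexpansive in Frobenius norm, and

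$$\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|_F\le\sqrt d\,\|\hat\Sigma-\Sigma\|^{1/2}.$$

Since $\operatorname{diam}P\le3Qd$, Hoeffding's inequality applied entrywise shows that $\operatorname{poly}(d,\Lambda)$ tilts and samples give (5). ∎

### A.2 Proof of Lemma 3

Let

$$\delta(\xi)=-\log\mu_{P,\xi}(P')=\log\int_Pe^{\langle\xi,u\rangle}du-\log\int_{P'}e^{\langle\xi,u\rangle}du .$$

Volume ratios are affine invariant, and in the original coordinates $P\subseteq\mathbb B$ while $P'$ contains a ball of radius $\epsilon/2$. Hence

$$0\le\delta(\xi)\le d\log(2/\epsilon)+\operatorname{osc}(\xi).\tag{8}$$

With (7), this gives $\Delta(P,P')\le d\Lambda$.

The gradient of $\delta$ is $m_P-m_{P'}$, which is bounded. Gaussian integration by parts gives

$$z(P)-z(P')=\mathbb E\,(\nabla\delta)(G/Q)=Q\,\mathbb E[G\,\delta(G/Q)].$$

Let $e$ be a unit vector. Since $\delta\ge0$,

$$\mathbb E[\langle e,G\rangle\,\delta(G/Q)]\le\Lambda\,\Delta(P,P')+\mathbb E\big[\|G\|\,\delta(G/Q)\,\mathbf 1_{\langle e,G\rangle>\Lambda}\big].$$

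By (7), (8) and Cauchy–Schwarz, the last term is at most $O(d^2\Lambda)\,e^{-\Lambda^2/4}\le1/(4Q)$. Maximizing over $e$ completes the proof. ∎

### A.3 Proof of Lemma 4

Write $\Delta=\Delta(P,P')$ and $J_\xi=J_P(\xi)$. Let $m'_\xi$ and $\Sigma'_\xi$ be the mean and covariance of $\mu_{P',\xi}$. Call $\xi$ *good* if $\mu_{P,\xi}(P')\ge1/2$. By Markov's inequality, $\xi$ fails to be good with probability at most $2\Delta$.

For good $\xi$ we have $\mu_{P',\xi}\le2\mu_{P,\xi}$. Consider a linear functional with variance $s^2>0$ under $\mu_{P,\xi}$. By Proposition 3(3), its density under $\mu_{P',\xi}$ is at most $2/s$. Among such densities the uniform one has the least variance, namely $s^2/48$. Thus

$$J_\xi^2\preceq\sigma^2\Sigma_P(\xi)\preceq(7\sigma)^2\,\Sigma'_\xi\qquad\text{for good }\xi.\tag{9}$$

It suffices to prove $V_i(\hat z,\hat J)\le6+5Q\Lambda\Delta$.

**Rule E.** Here $\phi_i\le1$ on $P'$. By (4), every $\xi$ satisfies $\mathbb E_G\phi_i(m'_\xi+J_\xi G)\le1+M$.

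Now let $\xi$ be good, and let $\rho$ be the gauge of $P'-m'_\xi$. If $X\sim\mu_{P',\xi}$, then $\rho(X-m'_\xi)\le1$. Proposition 3(2), (9) and (G1) give

$$\mathbb E\rho(J_\xi G)\le7\sigma C\log d\le1/\Lambda.$$

Apply (G2) and (G3) to the gauge $g\mapsto\rho(J_\xi g)$. They show that $m'_\xi+J_\xi G$ lies outside $P'$ with probability at most $e^{-(\Lambda-1)^2/18}\le e^{-2\Lambda}$. On that event its $\phi_i$-value is at most $1+3M\|G\|$. By Cauchy–Schwarz,

$$\mathbb E_G\phi_i(m'_\xi+J_\xi G)\le1+3M\sqrt d\,e^{-\Lambda}\le2.$$

Since $z(P')+J(P)G=\mathbb E_\xi[m'_\xi+J_\xi G]$, Jensen's inequality yields $V_i(z(P'),J(P))\le2+2M\Delta$. Finally, (4), (5) and Lemma 3 give

$$V_i(\hat z,\hat J)\le1+3\|z(P)-z(P')\|+2+2M\Delta\le4+4Q\Lambda\Delta.$$

**Rule H.** Let $a=\nabla\alpha$. Here $\alpha\le1$ on $P'$, so every $\xi$ satisfies $\alpha(m'_\xi+J_\xi g)\le1+4M\Lambda\sqrt d$.

Under $\mu_{P',\xi}$, the variable $1-\alpha$ is nonnegative and has standard deviation $s=(a^\top\Sigma'_\xi a)^{1/2}$. If $s>0$, its density is at most $1/s$ by Proposition 3(3). In every case, therefore, its mean $1-\alpha(m'_\xi)$ is at least $s/2$. For good $\xi$, (9) gives

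$$\langle a,J_\xi g\rangle\le\|J_\xi a\|\,\|g\|\le7\sigma s\cdot\Lambda\sqrt d\le s/2,$$

and so $\alpha(m'_\xi+J_\xi g)\le1$. Averaging over $\xi$,

$$\alpha\big(z(P')+J(P)g\big)\le1+8M\Lambda\sqrt d\,\Delta\le1+Q\Lambda\Delta.$$

By Lemma 3, replacing $z(P')$ with $z(P)$ adds at most $4Q\Lambda\Delta+1$. By (5), passing to $(\hat z,\hat J)$ adds at most $1$. Thus $\alpha(\hat z+\hat Jg)\le3+5Q\Lambda\Delta$, and (6) finishes the proof. ∎

### A.4 Proof of Lemma 5

We first show that every admissible $P$ satisfies

$$\mathbb E_\xi\,w\big(\Sigma_P(\xi)^{-1/2}P\big)\le\Lambda^2d.\tag{10}$$

Fix $\xi$, and let $X\sim\mu_{P,\xi}$ have mean $m$ and covariance $\Sigma$. Put $\kappa=d/(2d+2\operatorname{osc}(\xi))\le1/2$. For $u\in P$, the vector $Y=(1-\kappa)X+\kappa u$ takes values in $P$. Its density is at most that of $X$ times

$$(1-\kappa)^{-d}e^{\kappa\operatorname{osc}(\xi)}\le4^d .$$

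Consequently, for every vector $a$,

$$\kappa\langle a,u-m\rangle=\mathbb E\langle a,Y-m\rangle\le\big(\mathbb E|\langle a,Y-m\rangle|^d\big)^{1/d}\le4\big(\mathbb E|\langle a,X-m\rangle|^d\big)^{1/d}.$$

Maximize over $u$, set $a=\Sigma^{-1/2}G$, and apply Proposition 3(1) to $\Sigma^{-1/2}(X-m)$. This gives

$$w(\Sigma^{-1/2}P)\le8C\,(d+\operatorname{osc}(\xi))\log^2d.$$

Now (10) follows from (7).

Let $P_t\supseteq P'$ be the learner's body when $Z_t$ is recorded. Let $\omega=(t,\xi)$, with $t$ uniform in $[T]$ and independent of $\xi$. Define

$$H_\omega=I+J_{P_t}(\xi),\qquad U=\mathbb E_\omega H_\omega^{-1}.$$

We have $H\succeq I$, and (5) gives $\mathbb E_\omega H_\omega\preceq H+I\preceq2H$. Also $U\succeq I/(2M)$. Matrix inversion is order-reversing and operator convex, so

$$H^{-2}\preceq H^{-1}\preceq2(\mathbb E_\omega H_\omega)^{-1}\preceq2U\preceq4MU^2.$$

By (G1), convexity of $X\mapsto w(XP')$, and $P'\subseteq P_t$,

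$$w(H^{-1}P')\le2\sqrt M\,w(UP')\le2\sqrt M\;\mathbb E_\omega\,w(H_\omega^{-1}P_t).$$

The matrices $H_\omega$ and $\Sigma_{P_t}(\xi)$ commute. Comparing their eigenvalues gives

$$H_\omega^{-2}\preceq\big(\sigma^{-1}\Sigma_{P_t}(\xi)^{-1/2}+M^{-1}I\big)^2.$$

Using (G1), subadditivity of $X\mapsto w(XP_t)$, (10) and $w(P_t)\le Qd$, we conclude that

$$w(H^{-1}P')\le2\sqrt M\Big(\frac{\Lambda^2d}\sigma+\frac{Qd}M\Big)=\frac{4Qd}{\sqrt M}=\frac{Qd}{4\Lambda^2}.\qquad∎$$

## B Proof details of the quantum lower bound

We use the adversary bound of Ambainis [1] in the following form. Take a relation between the $0$-inputs and the $1$-inputs of a function, in which every input has at least $r$ partners. Let $l_{b,q}$ be the number of partners of $b$ that differ from $b$ at position $q$. Suppose that $l_{b,q}\,l_{b',q}\le l$ whenever partners $b,b'$ differ at $q$. Then computing the function with bounded error takes $\Omega(r/\sqrt l)$ quantum queries.

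*Proof of Theorem 4.* Let

$$k=\min\{\lfloor N/2\rfloor,\ d,\ \lfloor1/(4\epsilon^2)\rfloor\}\ge1,\qquad n=\lfloor N/k\rfloor\ge2.$$

Consider arrays $b\in\{0,\pm1\}^{k\times n}$ with exactly one nonzero entry $s_j$ in each row $j$. Define

$$f_{j,q}(x)=\frac{|b_{jq}|}{\sqrt k}-b_{jq}x_j ,$$

and let the remaining $N-kn$ functions be zero. These functions are affine and $1$-Lipschitz, and a query to them can be simulated with $O(1)$ queries to $b$.

At least one function is zero, so $F\ge0$. The value $0$ is attained at $(s_1,\dots,s_k,0,\dots,0)/\sqrt k\in\mathbb B$. If $F(x)\le\epsilon$, then $s_jx_j\ge1/\sqrt k-\epsilon>0$ for every $j$. A solution of (1) therefore determines the sign $\prod_js_j$.

Call two arrays partners if one is obtained from the other by moving the nonzero entry of one row to a different column and flipping its sign. Partners have opposite values of $\prod_js_j$, and each array has $k(n-1)$ partners.

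At a position where two partners differ, exactly one of them is nonzero. That array has $n-1$ partners differing from it there, and the other array has one. The adversary bound is therefore

$$\Omega\Big(\frac{k(n-1)}{\sqrt{n-1}}\Big)=\Omega(\sqrt{Nk}).\qquad∎$$
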